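# Determining Sample Size with the Local Growth Function

Claude

*Autonomous unpublished manuscript*

## Abstract

For every hypothesis space of finite Vapnik-Chervonenkis dimension $d>1$ and every target, we determine the sample size which makes all consistent hypotheses probably approximately correct under all distributions. It is governed by one number: the largest number of ways in which hypotheses can make at most $d$ errors on $\lceil d/\epsilon\rceil$ points. Our upper and lower bounds always agree up to an absolute factor, and their ratio tends to 1 when the sample size is large compared with $d/\epsilon$. For a perceptron with $p\ge2$ inputs, the coefficient of $(1/\epsilon)\ln(1/\epsilon)$ is exactly $\lfloor p/2\rfloor$.

Keywords: learning, Vapnik-Chervonenkis dimension, consistent hypothesis, haziness, sample size.

## 1 Introduction

If a set $H$ of hypotheses is finite, the probability that some hypothesis with error greater than $\epsilon$ agrees with the target on $m$ random examples is at most $|H|(1-\epsilon)^m$ [BEHW]. For a space of Vapnik-Chervonenkis dimension $d$, Shawe-Taylor, Anthony and Biggs [STAB] used a double sample with unequal parts to obtain a bound which can be arranged as

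$$2e^{2\sqrt{2d}}\left(\frac{e\epsilon m}{d}\right)^{2d}\cdot\epsilon^{-d}\cdot e^{-\epsilon m}.$$

The first factor affects the sample size only to second order, and $\epsilon^{-d}$ occupies the place of $|H|$. We ask what number really belongs in that place, for a given space and a given target.

The dimension alone cannot tell us. For fixed confidence, the sample size stated in [STAB] is about $(2d/\epsilon)\ln(1/\epsilon)$, and Komlós, Pach and Woeginger [KPW] obtained the coefficient $d$ in place of $2d$. This order is necessary for some spaces [AuOr], but not for all. Hanneke [Hann] showed that, for the worst target in a space with star number $s$, the sample size lies between constant multiples of

$$\frac1\epsilon\left[d+\ln\min\Big(s,\frac1\epsilon\Big)+\ln\frac1\delta\right]\quad\text{and}\quad\frac1\epsilon\left[d+d\ln\min\Big(\frac sd,\frac1\epsilon\Big)+\ln\frac1\delta\right].$$

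These can differ by a factor of order $d$. Zhivotovskiy and Hanneke [ZhHa] gave an upper bound in terms of local packing numbers, and conjectured that it is correct up to an absolute factor for every space.

We answer the question as follows. Let $\Gamma$ be the largest number of distinct error sets of size at most $d$ which the hypotheses produce on a set of at most $\lceil d/\epsilon\rceil$ points, and put $L=\ln(\Gamma/\delta)$. Then the least sample size $M$ which suffices for all distributions satisfies

$$\left|M\ln\frac1{1-\epsilon}-L\right|\le 2d\ln\Big(1+\frac Ld\Big)+14d .$$

Thus the bound for finite spaces, with $\Gamma$ in place of $|H|$, is both sufficient and necessary apart from this error term. We deduce exact leading constants for perceptrons and boxes, and the conjecture of [ZhHa] for consistent learning.

The upper bound localises the argument of [STAB]. Counting small sets by random sampling goes back to Clarkson and Shor [ClSh], and such counts are used to construct $\epsilon$-nets under the name of shallow-cell complexity [CGKS]. The main new step is the converse: from any large family of small error sets we build a distribution which makes almost the whole count felt.

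## 2 Definitions and Preliminary Results

We use the framework of [STAB]. The hypotheses $h\in H$ and the target $c$ are measurable maps from $X$ to $\{+1,-1\}$. The *error set* of $h$ is $S_h=\{x\mid h(x)\ne c(x)\}$, and its *actual error* under a distribution $\mu$ is $\mathrm{er}_\mu(h)=\mu(S_h)$. For $\mathbf x\in X^m$, let $H[\mathbf x]$ be the set of hypotheses agreeing with $c$ on $\mathbf x$. Its *haziness* is

$$\mathrm{haz}_\mu(H[\mathbf x])=\sup\{\mathrm{er}_\mu(h)\mid h\in H[\mathbf x]\},$$

taken to be 0 if $H[\mathbf x]$ is empty.

A family of sets *shatters* $Y$ if its members cut out every subset of $Y$. The *Vapnik-Chervonenkis dimension* $d$ of $H$ is the largest size of a set shattered by the error sets. It does not depend on $c$. Throughout we assume

$$1<d<\infty,\qquad 0<\epsilon\le\tfrac14,\qquad 0<\delta\le\tfrac12,$$

and we write $\lambda=-\ln(1-\epsilon)$, so that $\epsilon\le\lambda\le4\epsilon/3$. We make the customary assumption that the events in the double sample argument are measurable.

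**Definition 2.1 :** *The sample size $M=M_{H,c}(\epsilon,\delta)$ is the least positive integer $m$ such that, for every distribution $\mu$,*

$$\mu^m\{\mathbf x\in X^m\mid \mathrm{haz}_\mu(H[\mathbf x])>\epsilon\}<\delta .$$

We call the left side the *failure probability*. It does not increase with $m$. To show that $M>m$ it is therefore enough to find one distribution for which it is at least $\delta$ at size $m$.

We first record two standard lower bounds (compare [EHKV]).

**Lemma 2.2 :** *We have $\lambda M\ge\ln(1/\delta)$ and $M\ge d/(32\epsilon)$.*

**Proof :** Give the points of a shattered pair masses $\epsilon'$ and $1-\epsilon'$, where $\epsilon'>\epsilon$. Some hypothesis has error $\epsilon'$, so $(1-\epsilon')^M<\delta$. Letting $\epsilon'$ decrease to $\epsilon$ gives the first bound.

Next take a shattered set of $d$ points. Give $d-1$ of them mass $4\epsilon/(d-1)$ each, and give the remaining mass to the last. If $m\le(d-1)/(16\epsilon)$, Markov's inequality shows that with probability at least $1/2$ the sample misses at least half of the $d-1$ points. Some consistent hypothesis then has error at least $2\epsilon$. Hence $M\ge(d-1)/(16\epsilon)$. ∎

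The next Lemma is the shifting argument of Alon [Alon] and Frankl [Fran].

**Lemma 2.3 :** *Let $\mathcal F$ be a family of subsets of a finite set which shatters no set of size $d+1$. There is an injective map $T$ on $\mathcal F$ such that $T(S)\subseteq S$ and $|T(S)|\le d$ for all $S\in\mathcal F$.*

**Proof :** Choose an element $i$, and replace each member $S$ containing $i$ by $S\setminus\{i\}$, unless that set is already a member. This operation is injective.

It also creates no new shattered set $A$. This is clear if $i\notin A$. If $i\in A$, note that whenever a member of the new family contains $i$, both that set and the set with $i$ removed belonged to the old family.

Repeat until no such operation changes the family. The final family is closed under taking subsets, so it shatters each of its members. These therefore have size at most $d$. ∎

We shall use two further standard facts. A binomial variable with mean $a$ is at least $\lfloor a\rfloor$ with probability at least $1/2$ [KaBu]. A Poisson variable with mean $t$ is at most $t-a$, where $a\ge0$, with probability at most $\exp(-a^2/(2t))$.

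## 3 The Local Growth Function

The growth function counts all the output sequences of $H$ on $n$ points. We count only those within distance $d$ of the target. The *local growth function* is

$$\Gamma_{H,c}(n)=\max_{Y\subseteq X,\ |Y|\le n}\Big|\big\{S_h\cap Y\ \big|\ h\in H,\ |S_h\cap Y|\le d\big\}\Big|.$$

From now on we put

$$n=\lceil d/\epsilon\rceil,\qquad \Gamma=\Gamma_{H,c}(n),\qquad \Lambda=\ln\Gamma,\qquad L=\Lambda+\ln(1/\delta).$$

Since $4d\le n\le 9d/(8\epsilon)$ and $2^d\le\Gamma\le2^n$, we have

$$d\ln2\le\Lambda\le d/\epsilon. \tag{1}$$

The first Lemma shows that $\Gamma$ also controls larger error sets on longer samples.

**Lemma 3.1 :** *Let $R>1$ and $\mathbf z\in X^N$, where $N\le Rn/4$. Let $\mathcal F$ be the family of distinct sets $\{i\mid z_i\in S_h\}$ with $h\in H$. Then*

$$\sum_{S\in\mathcal F}(1-1/R)^{|S|}\le 2R^d\,\Gamma .$$

**Proof :** Take $T$ from Lemma 2.3. Form a random set $I$ by including each index independently with probability $1/R$. Call $S\in\mathcal F$ *selected* if $I\cap S=T(S)$ and $|I\setminus S|\le n/2$.

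These two conditions are independent. The first has probability at least $R^{-d}(1-1/R)^{|S|}$, and the second has probability at least $1/2$ by Markov's inequality.

If any set is selected, then $|I|\le d+n/2\le n$. Since $T$ is injective, distinct selected sets give distinct error sets of size at most $d$ on $\{z_i\mid i\in I\}$. So at most $\Gamma$ sets are selected, and the result follows by taking expectations. ∎

The second Lemma finds a regular tree inside any set of tuples, with one spare branch at every node. In the lower bound the spare branches will have probability zero, so that no example can block them.

**Lemma 3.2 :** *Let $V_1,\ldots,V_j$ be finite sets, let $E\subseteq V_1\times\cdots\times V_j$ be non-empty, and let $\alpha>0$. There are sets $Z_i\subseteq V_i$, integers $D_i\ge1$ and a non-empty $E'\subseteq E$ with the following properties.*

*(i) Every prefix of length $i-1$ of a member of $E'$ has exactly $D_i$ possible next entries in $E'$, and exactly one of these lies in $Z_i$. In particular $|E'|=D_1\cdots D_j$.*

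*(ii) $|E|\le(2+2/\alpha)^j\,|E'|^{1+\alpha}$.*

**Proof :** We use induction on $j$, the case $j=0$ being trivial. Choose $Z_j$ uniformly among the subsets of $V_j$. Consider a prefix of length $j-1$ with $g\ge1$ next entries in $E$. Give it score 0 if none of these is in $Z_j$. Otherwise let its score be one more than the number outside $Z_j$. Its expected score is

$$1+g/2-2^{-g}(1+g)\ge g/2 .$$

We may therefore fix $Z_j$ so that the total score is at least $|E|/2$.

Let $P_D$ be the set of prefixes with score at least $D$. Then

$$\frac{|E|}2\le\sum_{D\ge1}|P_D|\le\Big(1+\frac1\alpha\Big)\max_{D\ge1}D^{1+\alpha}|P_D|,$$

because $\sum_{D\ge1}D^{-1-\alpha}\le1+1/\alpha$. Let $D_j$ attain the maximum, and apply the induction hypothesis to $P_{D_j}$. Extend each prefix it retains by one entry in $Z_j$ and by $D_j-1$ entries outside $Z_j$. The resulting set $E'$ satisfies (i) and (ii). ∎

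We now give our two main theorems. The sample size will be obtained from them in a Corollary.

**Theorem 3.3 :** *For every distribution $\mu$ and every $m\ge d/\epsilon$, the failure probability is at most*

$$4\left(\frac{8\epsilon m}{d}\right)^{2d}\Gamma\,(1-\epsilon)^m .$$

**Proof :** As in [STAB], we use a second sample of length of order $\epsilon m^2/d$. Put

$$\rho=\lceil4\epsilon m/d\rceil\le5\epsilon m/d,\qquad k=(\rho-1)m,\qquad \ell_0=\lfloor\epsilon k\rfloor .$$

Let $Q$ be the set of $\mathbf x\in X^m$ with $\mathrm{haz}_\mu(H[\mathbf x])>\epsilon$. Let $J$ be the set of $\mathbf{xy}\in X^{m+k}$ for which some hypothesis makes no errors on $\mathbf x$ and at least $\ell_0$ errors on $\mathbf y$.

**Stage 1:** For $\mathbf x\in Q$, choose $h\in H[\mathbf x]$ with error greater than $\epsilon$. Its number of errors on $\mathbf y$ is binomial with mean greater than $\epsilon k$. Hence

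$$\mu^m(Q)\le2\mu^{m+k}(J).$$

**Stage 2:** Fix $\mathbf z\in X^{m+k}$ and permute its entries at random. A given set of $\ell$ positions is sent into the last $k$ places with probability

$$f(\ell)=\binom k\ell\Big/\binom{m+k}\ell=\binom{m+k-\ell}m\Big/\binom{m+k}m\le\Big(1-\frac\ell{\rho m}\Big)^m .$$

Also $f(\ell+1)\le(1-1/\rho)f(\ell)$, and so

$$f(\ell)\le f(\ell_0)(1-\rho^{-2})^{\ell-\ell_0}\qquad\text{for }\ell\ge\ell_0 .$$

Sum this over the error sets of size at least $\ell_0$ on $\mathbf z$. Lemma 3.1 applies with $R=\rho^2$, since $m+k=\rho m\le\rho^2n/4$. As $\mu^{m+k}$ is invariant under permutations, we obtain

$$\mu^{m+k}(J)\le f(\ell_0)\,(1-\rho^{-2})^{-\ell_0}\cdot2\rho^{2d}\,\Gamma .$$

Using $\epsilon m\ge2$ and $\epsilon\le1/4$, we have

$$f(\ell_0)\le\Big(1-\epsilon+\frac{\epsilon m+1}{\rho m}\Big)^m\le(1-\epsilon)^me^{2\epsilon m/\rho}\le(1-\epsilon)^me^{d/2}.$$

Further,

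$$(1-\rho^{-2})^{-\ell_0}\le e^{\ell_0/(\rho^2-1)}\le e^{\epsilon m/(\rho+1)}\le e^{d/4}.$$

The result follows because $25e^{3/4}<64$. ∎

**Theorem 3.4 :** *For every $H$ and $c$,*

$$\lambda M\ge\Lambda+\ln(1/\delta)-2d\ln(1+\Lambda/d)-14d .$$

**Proof :** Put $B=\ln(1+\Lambda/d)$ and $A=\Lambda-2dB-6d$. We must show that

$$\lambda M\ge A+\ln(1/\delta)-8d. \tag{2}$$

If $A\le8d$, this follows from Lemma 2.2. We therefore assume that $A>8d$. In particular $\Lambda>14d$ and $B>2$.

**Stage 1:** We find a tree of error sets. Let $Y$ attain the maximum defining $\Gamma$. Then $|Y|>5d$, because $2^{|Y|}\ge\Gamma$. Partition $Y$ at random into $5d$ groups whose sizes are as equal as possible. Each group is non-empty and has size at most

$$2|Y|/(5d)\le1/(2\epsilon).$$

Consider a set of at most $d$ points, and place its points one at a time. Each has conditional probability at most $2/5$ of entering a group already used. So the set has all its points in different groups with probability at least $2^{-d}$. Fix a partition for which this holds for at least $2^{-d}\Gamma$ of the error sets counted by $\Gamma$.

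There are $2^{5d}$ collections of groups. Hence at least $2^{-6d}\Gamma$ of these error sets meet exactly the same groups $V_1,\ldots,V_j$, where $1\le j\le d$. Regard these error sets as a subset $E$ of $V_1\times\cdots\times V_j$. Fix also a point $o\in Y$ outside these groups.

Apply Lemma 3.2 with $\alpha=d/\Lambda$. Since $|E'|\le\Gamma$, we have $\alpha\ln|E'|\le d$, and so

$$\sum_i\ln D_i=\ln|E'|\ge\Lambda-7d\ln2-dB-d\ge\Lambda-dB-6d .$$

Define weights

$$w_i=\max\Big(0,\ \ln\frac{D_i}{2B}\Big),\qquad w=\sum_iw_i .$$

As $0<\ln(2B)\le B$, it follows that $8d<A\le w\le\Lambda$.

**Stage 2:** We construct a distribution and a consistent hypothesis. Let $t$ be any number with $w/(2\epsilon)\le t\le w/\epsilon$. Give each point of $V_i\setminus Z_i$ mass $w_i/t$. The total is at most $w/(2\epsilon t)\le1$, and we give all the remaining mass to $o$.

For the moment, let the number of examples be Poisson with mean $t$. The numbers of occurrences of different points are then independent. A point of $V_i\setminus Z_i$ is absent from the sample with probability $e^{-w_i}$.

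Build a member of $E'$ one entry at a time. At step $i$, choose a possible next entry outside $Z_i$ which is absent from the sample, taking the first in a fixed order. If there is none, choose the possible next entry in $Z_i$, and say that the weight $w_i$ is *lost*.

The resulting tuple is the error set on $Y$ of some hypothesis $h$. None of its points occurs in the sample, so $h$ is consistent. If $U$ is the total weight lost, then

$$\mathrm{er}_\mu(h)=(w-U)/t. \tag{3}$$

The first $i-1$ steps depend only on the examples in $V_1,\ldots,V_{i-1}$. If $w_i>0$, then $D_i>2B>2$. Conditional on the earlier steps, the weight $w_i$ is then lost with probability

$$(1-2B/D_i)^{D_i-1}\le e^{-B}=\frac d{d+\Lambda}<\frac12 .$$

Since $w\le\Lambda$, the expectation of $U$ is at most $d$. We conclude that

$$\Pr(U<4d)\ge3/4\qquad\text{and}\qquad\Pr(U=0)\ge2^{-d}. \tag{4}$$

**Stage 3:** We return to samples of fixed size. Put $m_1=\lfloor t-2\sqrt{td}\rfloor$, which is positive because $t>16d$. View the Poisson sample as an initial segment of an infinite sequence of independent examples. It has fewer than $m_1$ terms with probability at most $e^{-2d}$. Outside that event, $h$ is consistent with the first $m_1$ examples. Note also that, by (1),

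$$\epsilon\sqrt{td}\le\sqrt{\epsilon wd}\le d .$$

Suppose first that $\delta>2^{-d-1}$, and take $t=(w-4d)/\epsilon$. By (3) and (4), the failure probability at size $m_1$ is at least $3/4-e^{-2d}>1/2$. Hence $M\ge m_1+1$, and

$$\lambda M\ge\epsilon\big(t-2\sqrt{td}\big)\ge w-6d .$$

In this case $\ln(1/\delta)<2d$, so (2) follows.

Now suppose that $\delta\le2^{-d-1}$. Take $t=w/\epsilon'$, where $\epsilon<\epsilon'\le2\epsilon$. With probability at least $2^{-d}-e^{-2d}\ge2^{-d-1}$, some hypothesis of error exactly $\epsilon'$ is consistent with $m_1$ examples. Such a hypothesis survives $m_2$ further independent examples with probability $(1-\epsilon')^{m_2}$. Hence $M\ge m_1+m_2+1$, where

$$m_2=\left\lfloor\frac{\ln(1/\delta)-(d+1)\ln2}{-\ln(1-\epsilon')}\right\rfloor .$$

Removing the integer parts and letting $\epsilon'$ decrease to $\epsilon$ gives

$$\lambda M\ge w-2d+\ln(1/\delta)-(d+1)\ln2-\lambda\ge w+\ln(1/\delta)-4d ,$$

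and (2) follows again. ∎

**Corollary 3.5 :** *For every $H$ and $c$,*

$$|\lambda M-L|\le2d\ln(1+L/d)+14d .$$

*In particular, $\lambda M/L\to1$ as $L/d\to\infty$, uniformly in $H$, $c$, $\epsilon$ and $\delta$. In all cases $M$ lies between two positive absolute multiples of $L/\epsilon$.*

**Proof :** Theorem 3.4 gives the lower bound on $\lambda M$. For the upper bound, put $l=L/d$ and $u=\lambda m/d$, and suppose that

$$u\ge u_0=l+2\ln(1+l)+11 .$$

Then $m\ge d/\epsilon$. The function $u-2\ln(8u)$ increases for $u\ge2$, and $u_0\le11(1+l)$. Therefore

$$u-2\ln(8u)\ge l+11-2\ln88>l+2 .$$

By Theorem 3.3, the failure probability is at most

$$4(8u)^{2d}e^{\Lambda-du}<4e^{-2d}\delta<\delta .$$

Thus $\lambda M\le du_0+\lambda$, which proves the inequality.

For the last assertion, the upper bound follows from $L\ge d\ln2$. When $L/d$ exceeds a suitable absolute constant, the error term is at most $L/2$, which gives the lower bound. Otherwise the lower bound follows from Lemma 2.2. ∎

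Taking maxima over $c\in H$ in both $M$ and $\Gamma$ gives the same statement for the worst target.

An error term of order $d\ln(L/d)$ cannot be avoided. Take $X=[0,1]\cup\{o\}$, and let the error sets be the empty set and the sets obtained from $[0,1]$ by deleting at most $d-1$ points. This space has dimension $d$. Spread mass slightly greater than $\epsilon$ uniformly over $[0,1]$. Failure occurs whenever exactly $d-1$ examples fall there, so $(\epsilon M/d)^{d-1}(1-\epsilon)^M\le\delta$. Hence $\lambda M-L\ge(d-1-o(1))\ln(L/d)$ as $\delta\to0$.

## 4 Applications

If $\Gamma_{H,c}(n)$ has order $n^\kappa$ with $\kappa>0$, then Corollary 3.5 gives, for fixed $H$, $c$ and $\delta$ and as $\epsilon\to0$,

$$M=\frac1\epsilon\Big[\kappa\ln\frac1\epsilon+O\Big(\ln\ln\frac1\epsilon\Big)\Big]. \tag{5}$$

Finding the leading constant is thus a counting problem, to which known results in geometry apply.

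**Corollary 4.1 :** *Equation (5) holds in the following cases.*

*(i) For perceptrons on $\mathbb R^p$ with $p\ge2$, and any target in $H$, it holds with $\kappa=\lfloor p/2\rfloor$. Here $d=p+1$.*

*(ii) For bounded closed axis-parallel boxes in $\mathbb R^p$ with $p\ge2$, and any target in $H$, it holds with $\kappa=p$. Here $d=2p$.*

*(iii) For a suitable space with $d=2$ and a suitable target in it, it holds with $\kappa=4/3$.*

**Proof :** We use the theorem of [ClSh] that, for fixed $q$ and $k$, half-spaces cut off $O(n^{\lfloor q/2\rfloor})$ subsets of size at most $k$ from $n$ points in $\mathbb R^q$.

(i) On a finite set $Y$, each perceptron can be written as the sign of $\langle\theta,(x,1)\rangle$, with this quantity never zero. Let $\theta_0$ represent $c$. The vectors

$$v_x=(x,1)/\langle\theta_0,(x,1)\rangle$$

are distinct and lie in an affine hyperplane of dimension $p$. The error set of $\theta$ is $\{x\mid\langle\theta,v_x\rangle<0\}$, so $\Gamma=O(n^{\lfloor p/2\rfloor})$.

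Conversely, place $n$ points on an affine copy of the curve $(s,s^2,\ldots,s^p)$, inside a ball on which $c$ is constant. For small $\eta>0$, the polynomial $\prod_i(s-s_i)^2-\eta$ cuts off any chosen $\lfloor p/2\rfloor$ of them. Hence $\Gamma\ge\binom n{\lfloor p/2\rfloor}$.

(ii) Consider a box making at most $d$ errors on $Y$. The positive points which it omits form a union of $2p$ extreme segments in the coordinate orders, each of size at most $d$. There are at most $(d+1)^{2p}$ choices for these.

Under $x\mapsto(x,-x)$, the negative points which it includes are cut off by an orthant in $\mathbb R^{2p}$. As in [PaTa], write $r_i$ for the rank of the $i$th coordinate. For integers $a_i$, the conditions $r_i\le a_i$ hold for all $i$ exactly when $\sum_i(2p+1)^{r_i-a_i}\le2p$. This is a half-space in the coordinates $(2p+1)^{r_i}$, so $\Gamma=O(n^p)$.

Conversely, let $e_1,\ldots,e_p$ be the unit vectors, with indices taken modulo $p$. Place $\lfloor n/p\rfloor$ points on each segment $\{se_i-(1-s)e_{i+1}\mid0<s<1\}$. The box $\prod_i[s_{i-1}-1,s_i]$ meets the $i$th segment only at $s=s_i$. Translating the configuration away from the target gives $\Gamma\ge\lfloor n/p\rfloor^p$.

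(iii) Let $X$ consist of the points and the lines of the plane. Let the error sets be the empty set, the singletons and the incident point-line pairs. The maximum number of incidences among $n$ points and lines has order $n^{4/3}$ [SzTr], and so does $\Gamma$. ∎

We turn finally to the conjecture of [ZhHa]. Let $\gamma(m)$ be the largest integer $\gamma$ for which there are $\mathbf x\in X^m$, $c\in H$, $r\ge\gamma$ and at least $e^\gamma$ hypotheses such that each differs from $c$ in at most $r$ places of $\mathbf x$, and any two differ in more than $r/2$ places. Zhivotovskiy and Hanneke bound the expected error of every consistent learner by a constant multiple of $\gamma(m)/m$. We show that this is tight for each space.

**Corollary 4.2 :** *There is an absolute constant $a>0$ such that, for every $H$ and $m$, some target in $H$ and some distribution make the expected haziness at least $a\gamma(m)/m$.*

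**Proof :** We may assume that $\gamma=\gamma(m)\ge1$. Take $\mathbf x$, $c$, $r$ and exactly $\lceil e^\gamma\rceil$ hypotheses as in the definition. Note that $\gamma\le m$ and $r<2m$. Put $\epsilon=b\gamma/m$, where $0<b\le1/4$ is to be chosen.

We claim that $\Lambda$ is at least a positive absolute multiple of $\gamma$, whatever the value of $b$. By (1), it is enough to prove this when $\gamma/d$ is large.

Draw $N=\lceil6\gamma m/r\rceil\le7\gamma m/r$ entries of $\mathbf x$ independently and uniformly. Two given hypotheses from our collection agree on all of them with probability at most $e^{-3\gamma}$. So a given hypothesis agrees with some other one with probability at most $1/4$. By Markov's inequality, it makes more than $28\gamma$ errors with probability at most $1/4$. Hence some sequence of length $N\le7m$ carries at least $e^\gamma/2$ distinct error sets of size at most $28\gamma$.

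Apply Lemma 3.1 with $R=28\gamma/d$, which is permitted because $n\ge dm/\gamma$. As $(1-1/R)^{28\gamma}\ge4^{-d}$, we obtain

$$\Lambda\ge\gamma-d\ln(112\gamma/d)-\ln4\ge\gamma/2$$

when $\gamma/d$ is large. This proves the claim.

By Corollary 3.5, $M_{H,c}(\epsilon,1/2)$ is now at least a positive absolute multiple of $\gamma/\epsilon=m/b$. For a sufficiently small absolute $b$ it exceeds $m$. Under some distribution the haziness is then greater than $\epsilon$ with probability at least $1/2$, and we take $a=b/2$. ∎

For a perceptron with $p\ge2$ inputs, the coefficient of $(1/\epsilon)\ln(1/\epsilon)$ given by [STAB] is $2p+2$, and that given by [KPW] is $p+1$. The coefficient $\lfloor p/2\rfloor$ obtained here is smaller than these by factors greater than 4 and 2 respectively, and it cannot be reduced for any target.
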